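\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{bm}
\usepackage{hyperref}

\def\Tr{\mathrm{Tr}}
\def\Cov{\mathrm{Cov}}
\def\diag{\mathrm{diag}}
\def\Id{\mathrm{Id}}
\def\R{\mathbb{R}}
\def\Sy{\mathbb{S}}
\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\Ptrue{\mathcal{P}}
\def\thhat{\hat{\theta}}
\def\thls{\tilde{\theta}}
\def\xhat{\hat{x}}
\def\xopt{\hat{x}^{o}}
\def\xrf{\hat{x}^{\mathrm{rf}}}
\def\half{{1/2}}
\newcommand{\I}{\bm{I}}
\newcommand{\Lq}[2][q]{\left\|#2\right\|_{L^{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Adaptive Kalman filter with unknown noise Covariance matrices:\\ convergence without persistent excitation}
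\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers Kalman filtering of a known discrete linear time-varying
system whose Gaussian noises have constant, positive definite and unknown
covariance matrices. Adding a log-determinant barrier to an autocovariance
least squares cost gives a recursive adaptive filter with positive definite
covariance estimates. For bounded and uniformly observable systems, the filter
is exponentially stable with probability one, its gain and one-step state
prediction converge to the optimal ones with probability one, and its true error
covariance converges to the optimal one. No excitation is assumed, and the noise
covariances need not be identifiable. For the larger class of bounded systems
with a bounded Riccati solution, a necessary and sufficient condition for mean
square convergence is found, and the filter converges whenever any filter does.
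Finally, for arbitrary system matrices and at every time step, the Kalman filter
rerun with the current covariance estimate attains the local minimax excess
error, up to a factor that depends only on the dimensions and on the mismatch of
the initial guess.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The Kalman filter~\cite{kalman} is optimal when it is supplied with the
covariance matrices (CM) $Q$ and $R$ of the process and measurement noises. An
adaptive Kalman filter (AKF) has to learn these matrices from the record that it
is filtering. The basic question about such a filter is whether it eventually
performs as well as the filter that knows $Q$ and $R$.

Methods for estimating the noise CMs are surveyed in Ref.~\cite{survey}. The
correlation methods fit the autocovariance of either the innovations of a fixed
filter~\cite{mehra,belanger,odelson} or a measurement difference~\cite{dunik}.
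The second approach covers linear time-varying (LTV) systems and has recently
been extended to unobservable ones~\cite{kost}. Its guarantees rest on a rank
condition that makes the unknown parameters identifiable.

More is known for time-invariant systems. There the steady-state gain can be
learned even if $Q$ cannot, as Mehra observed~\cite{mehra}. Recent work gives
guarantees for learning this gain by stochastic gradient
descent~\cite{talebi} and proves strong consistency of local prediction error
minimizers~\cite{simpson}. A convergent AKF for detectable time-invariant
systems is derived in Ref.~\cite{moghe2019} under a rank condition, and
Kutoyants~\cite{kutoyants} constructs an asymptotically efficient adaptive
filter for a scalar hidden autoregression. When the system matrices are unknown
too, outputs can be predicted with polylogarithmic regret~\cite{tsiamis}, but
states cannot be estimated with sublinear regret~\cite{ye}.

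For LTV systems, the strongest convergence theorem known to us is due to Moghe,
Akella and Zanetti~\cite[Theorems 11 and 13]{source}. They keep the CM estimates
symmetric and positive definite (SPD) by Riemannian optimization. Assuming
uniform observability, uniform controllability and persistent excitation, their
argument gives convergence in probability of the CM estimates, and from it
convergence of the state error covariance. Persistent excitation is a
substantial restriction. It fails for the constant velocity model with position
measurements, in which no method can recover $Q$ (Section~\ref{sec:ex}). It is
therefore natural to ask whether the filter needs excitation at all, and what
limits its performance when there is none.

Both questions are answered in this paper for an AKF that uses the filter
equations of Ref.~\cite{source} with a different cost function. The noises are
Gaussian, $Q$ and $R$ are SPD, and the system matrices are deterministic. As in
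the theorem just cited, the results concern the one-step predictor. No bounds on
$Q$ or $R$ are given to the algorithm.
\begin{enumerate}
\item For bounded, uniformly observable systems, excitation is unnecessary. The
state estimate and the gain converge to the optimal ones with probability one.
The excess error covariance is square summable, and its sum over $T$ steps is
$O(\log T)$ (Theorem~\ref{thm:main}).
\item For bounded systems with a bounded Riccati solution, necessary and
sufficient conditions are given for convergence of the true error covariance and
of the covariance reported by the filter. When a condition fails, no algorithm
can succeed (Theorem~\ref{thm:iff}). The corresponding condition for the noise
CMs holds for arbitrary system matrices (Theorem~\ref{thm:cov}).
\item For arbitrary system matrices and every time $k$, the local minimax excess
error is determined up to a factor that is independent of the system matrices
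and of $k$ (Theorem~\ref{thm:rate}). It is attained by rerunning the Kalman
filter with the current CM estimate. For the systems of item 2, the recursive
AKF attains it up to an additive term that is summable in $k$, with constants
that may depend on the system bounds.
\end{enumerate}

Several ingredients are borrowed. The quadratic part of the cost is a ridge
version of Rao's MINQUE~\cite{rao}, applied to innovations as in
Ref.~\cite{belanger}. Consistency of variance component estimates under
diverging information is studied in Ref.~\cite{jiang}. Orthogonal increments and
log-determinant sums are the tools of Lai, Robbins and Wei~\cite{lrw,laiwei} for
regression without persistent excitation. The principle that parameters which
cannot be estimated may not matter for prediction comes from
kriging~\cite{stein,zhang}. The lower bound uses Le Cam's two-point method in
the manner of Ref.~\cite{donoho}.

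Section~\ref{sec:akf} formulates the filter and Section~\ref{sec:barrier}
defines the CM estimate. The convergence results are proved in
Section~\ref{sec:stab}. Section~\ref{sec:ex} works out three examples, and
Section~\ref{sec:conc} concludes.

\noindent\textit{Notation:} The Euclidean and Frobenius norms are written
$|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. The operator norm is
$\|\cdot\|$, and $\Lq{X}=(E|X|^q)^{1/q}$, where $2\le q<\infty$ is arbitrary.
The space of block diagonal matrices $\eta=\diag(\eta_Q,\eta_R)$ with symmetric
blocks of sizes $n$ and $p$ is $\Sy$. Its dimension is
$d=n(n+1)/2+p(p+1)/2$, the matrices $E_1,\dots,E_d$ form an orthonormal basis of
it, and $\Id$ is the identity operator on it. The SPD elements of $\Sy$ form the
set $\Theta$. For $\theta\in\Theta$ let
$\kappa(\theta)=\max(\|\theta\|,\|\theta^{-1}\|)$. For $\lambda\ge1$, the set
$\Theta_\lambda=\{\theta:\kappa(\theta)\le\lambda\}$ is compact and convex.

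\section{Adaptive Filter Formulation}\label{sec:akf}

\subsection{Problem Formulation}

For $k\ge0$, consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=F_kx_k+G_ku_k+w_k,\qquad y_k=H_kx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R^p$. The sequences $F_k,G_k,H_k,u_k$ are known
and deterministic, and $\phi_{i,k}=F_{i-1}\cdots F_k$ is the transition matrix.
The first assumption is in force throughout.

\begin{assum}\label{as:noise}
The vectors $x_0\sim\N(\xhat_0,P_0)$, $w_k\sim\N(0,Q)$ and $v_k\sim\N(0,R)$ are
independent. The mean $\xhat_0$ and $P_0\succ0$ are known, and
$\theta=\diag(Q,R)\in\Theta$ is unknown.
\end{assum}

Coordinates are chosen so that the initial guess of $\theta$ is $\I$. Then
$\kappa=\kappa(\theta)$ measures the mismatch of that guess. Every sequence
$\vartheta=(\theta_j)_{j\ge0}$ with $\theta_j=\diag(Q_j,R_j)\in\Theta$ defines a
filter, started at $(\xhat_0,P_0)$, by
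\begin{equation}\label{eq:kf}
\begin{split}
&S_k=H_kP_kH_k^T+R_k,\qquad K_k=F_kP_kH_k^TS_k^{-1},\qquad A_k=F_k-K_kH_k,\\
&\xhat_{k+1}=F_k\xhat_k+G_ku_k+K_k(y_k-H_k\xhat_k),\\
&P_{k+1}=A_kP_kA_k^T+K_kR_kK_k^T+Q_k .
\end{split}
\end{equation}
Put $\Phi_{k,j}=A_{k-1}\cdots A_j$. The dependence on the sequence is shown as
$\xhat_k(\vartheta)$, $P_k(\vartheta)$, and a constant sequence is identified
with its value. The \emph{optimal filter} uses the true $\theta$ and carries the
superscript $o$. The \emph{reference filter} uses $\I$ and carries a bar, as in
$\bar x_k,\bar P_k,\bar K_k$. Its error is $\bar e_k=x_k-\bar x_k$.

The next two assumptions apply only where they are named.

\begin{assum}\label{as:bdd}
The sequences $F_k$, $H_k$ and $\bar P_k$ are bounded.
\end{assum}

\begin{assum}\label{as:obs}
The sequences $F_k$ and $H_k$ are bounded and uniformly observable: for some
integer $s\ge0$ and some $\alpha>0$,
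$\sum_{i=k}^{k+s}\phi_{i,k}^TH_i^TH_i\phi_{i,k}\succeq\alpha\I$ for all $k$.
\end{assum}

Assumption~\ref{as:obs} implies Assumption~\ref{as:bdd}. To see this, estimate
$x_{k-s-1}$ from $y_{k-s-1},\dots,y_{k-1}$ by least squares and propagate the
estimate to time $k$. The error combines $2(s+1)$ noise vectors with bounded
coefficients, and for $\theta=\I$ the reference filter does at least as well.
Assumption~\ref{as:bdd} also holds for bounded, uniformly detectable
systems~\cite{anderson}. Uniform controllability is automatic since $Q\succ0$.

\subsection{Innovation Autocovariance approach}

The normalized innovations of the reference filter are
\[
z_k=\bar S_k^{-\half}(y_k-H_k\bar x_k),\qquad Z_k=[z_0^T,\dots,z_{k-1}^T]^T .
\]
The vector $Z_k$ is an invertible affine function of $y_0,\dots,y_{k-1}$.
Collect the noises in $\xi=(P_0^{-\half}(x_0-\xhat_0),v_0,w_0,v_1,w_1,\dots)$,
and let $\Lambda[\eta]=\diag(0,\eta_R,\eta_Q,\eta_R,\eta_Q,\dots)$. Then
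$\Cov_\theta(\xi)=\I+\Lambda[\theta-\I]$. For linear functions $a=M_a\xi$ and
$b=M_b\xi$ of finitely many noises, define
\[
c_\eta(a,b)=M_a\Lambda[\eta]M_b^T,\quad\text{so that}\quad
\Cov_{\theta+\eta}(a,b)=\Cov_\theta(a,b)+c_\eta(a,b).
\]
Additive constants in $a$ and $b$ are ignored. The reference innovations are
white when $\theta=\I$, and hence $Z_k=\Omega_k\xi$ with
$\Omega_k\Omega_k^T=\I$. Therefore
\begin{equation}\label{eq:sigma}
\Sigma_k(\theta)\triangleq\Cov_\theta(Z_k)=\I+D_k[\theta-\I],\qquad
D_k[\eta]\triangleq\Omega_k\Lambda[\eta]\Omega_k^T .
\end{equation}

\begin{defn}
The information operator is $V_k=\Id+D_k^*D_k$, where $D_k^*$ is the adjoint of
$D_k$ and $V_0=\Id$. The information norm and the unexcited subspace are
\[
|\eta|_k^2=\langle\eta,V_k\eta\rangle=|\eta|^2+|D_k[\eta]|^2,\qquad
\U=\{\eta\in\Sy:\sup_k|\eta|_k<\infty\}.
\]
Further, let $W_k=V_{k+1}-V_k$, $\ell_k=\Tr\{V_{k+1}^{-1}W_k\}$ and
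$\sigma_k^2=\Tr\{V_{k+1}^{-1}W_kV_{k+1}^{-1}\}$.
\end{defn}

These objects are deterministic and do not depend on $\theta$.

\begin{lem}\label{lm:info}
The following hold for arbitrary system matrices.
\begin{enumerate}
\item[(a)] $\|D_k[\eta]\|\le\|\eta\|$, and
$\lambda^{-1}\I\preceq\Sigma_k(\theta')\preceq\lambda\I$ for
$\theta'\in\Theta_\lambda$.
\item[(b)] $0\preceq W_k\preceq2p\,\Id$, and the last block row of
$D_{k+1}[\eta]$ has squared Frobenius norm at most $\langle\eta,W_k\eta\rangle$.
\item[(c)] $\sum_k\sigma_k^2\le d$, $\sum_k\ell_k^2\le2pd^2$, and
$\sum_{k<T}\ell_k\le\log\det V_T\le d\log(1+2pT)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\Omega_k\Omega_k^T=\I$. The matrix $D_k[\eta]$ is a
leading principal submatrix of the symmetric matrix $D_{k+1}[\eta]$. Thus
$\langle\eta,W_k\eta\rangle$ lies between one and two times the squared norm of
the last block row. That squared norm is at most $p\|\eta\|^2$, which proves
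(b). For (c), take traces in
\[
V_k^{-1}-V_{k+1}^{-1}=V_{k+1}^{-1}(W_k+W_kV_k^{-1}W_k)V_{k+1}^{-1}
\succeq V_{k+1}^{-1}W_kV_{k+1}^{-1}
\]
and sum over $k$. The Cauchy--Schwarz inequality gives
$\ell_k^2\le\sigma_k^2\Tr\{W_k\}\le2pd\,\sigma_k^2$. Applying $1-t\le-\log t$
to the eigenvalues of $V_{k+1}^{-1}V_k$ gives
$\ell_k\le\log\det V_{k+1}-\log\det V_k$. Finally, $V_T\preceq(1+2pT)\Id$.
\end{proof}

\begin{rem}\label{rm:pe}
Under Assumption~\ref{as:obs}, persistent excitation of the regressors of
Ref.~\cite{source} implies
\begin{equation}\label{eq:pe}
V_k\succeq c(1+k)\Id\quad\text{for some $c>0$ and all $k$},
\end{equation}
and hence $\U=\{0\}$. Indeed, the measurement differences formed before time
$k$ have mean zero, so they stack to a vector $MZ_k$. Their covariance for
$\theta=\I$ is $MM^T$. It is banded with bounded entries, so $\|M\|$ is bounded
in $k$. The regressors applied to $\eta$ list distinct entries of
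$MD_k[\eta]M^T$, whose squares sum to at most $\|M\|^4|D_k[\eta]|^2$.
\end{rem}

\subsection{Covariance Matrix Estimation}

The minimizer over $\theta'\in\Sy$ of
$|Z_kZ_k^T-\Sigma_k(\theta')|^2+|\theta'-\I|^2$ is
\begin{equation}\label{eq:ls}
\thls_k=\I+V_k^{-1}b_k,\qquad b_k=D_k^*[Z_kZ_k^T-\I].
\end{equation}
This estimate uses all lags, but it can be computed with fixed memory. Write
$E_i=\diag(Q^i,R^i)$ and $N_k=\bar S_k^{-\half}$. Starting from $V_0=\Id$ and
from zero values of $\Pi^i_0,g^i_0,\Psi^{ij}_0,b_0$, compute
\begin{equation}\label{eq:rec}
\begin{split}
&\Delta_k^i=N_k(H_k\Pi_k^iH_k^T+R^i)N_k,\qquad
Y_k^i=(\bar A_k\Pi_k^iH_k^T-\bar K_kR^i)N_k,\\
&(V_{k+1})_{ij}=(V_k)_{ij}+\Tr\{\Delta_k^i\Delta_k^j\}
+2\Tr\{N_kH_k\Psi_k^{ij}H_k^TN_k\},\\
&(b_{k+1})_i=(b_k)_i+z_k^T\Delta_k^iz_k-\Tr\{\Delta_k^i\}+2z_k^TN_kH_kg_k^i,\\
&\Pi_{k+1}^i=\bar A_k\Pi_k^i\bar A_k^T+Q^i+\bar K_kR^i\bar K_k^T,\qquad
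g_{k+1}^i=\bar A_kg_k^i+Y_k^iz_k,\\
&\Psi_{k+1}^{ij}=\bar A_k\Psi_k^{ij}\bar A_k^T+Y_k^i(Y_k^j)^T .
\end{split}
\end{equation}
To verify these equations, let $C_k^i=c_{E_i}(\bar e_k,Z_k)$. The relations
$\bar e_{k+1}=\bar A_k\bar e_k+w_k-\bar K_kv_k$ and
$z_k=N_k(H_k\bar e_k+v_k)$ give $\Pi_k^i=c_{E_i}(\bar e_k,\bar e_k)$ and
$C_{k+1}^i=[\bar A_kC_k^i,\,Y_k^i]$. Hence $g_k^i=C_k^iZ_k$ and
$\Psi_k^{ij}=C_k^i(C_k^j)^T$. The updates of $V_k$ and $b_k$ follow because the
last block row of $D_{k+1}[E_i]$ is $[N_kH_kC_k^i,\,\Delta_k^i]$.

\subsection{Adaptive Kalman Filter}

Section~\ref{sec:barrier} converts $(V_k,\thls_k)$ into an SPD estimate
$\thhat_k=\diag(\hat Q_k,\hat R_k)$. The \emph{AKF} is Eq.~\eqref{eq:kf} with
$\vartheta=(\thhat_j)_{j\ge0}$. From now on its quantities are written
$\xhat_k,\hat P_k,\hat K_k,\hat A_k$. The \emph{refitted estimate}
$\xrf_k=\xhat_k(\thhat_k)$ is obtained by rerunning the filter from time zero
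with the constant value $\thhat_k$, which takes $O(k)$ operations.

The matrix $\hat P_k$ is only the covariance that the AKF reports. Its true
error covariance is $\Ptrue_k=E[(x_k-\xhat_k)(x_k-\xhat_k)^T]$. Since
$x_k-\xopt_k$ has mean zero and is independent of $Z_k$,
\begin{equation}\label{eq:excess}
\Ptrue_k-P_k^o=E[(\xhat_k-\xopt_k)(\xhat_k-\xopt_k)^T].
\end{equation}
The same identity holds for every square integrable estimate based on $Z_k$.
Its mean square distance to $\xopt_k$ is therefore called its excess error.

\section{Riemannian Barrier method}\label{sec:barrier}

Without excitation, $\thls_k$ may stay outside $\Theta$ forever. It has to be
moved into $\Theta$ along directions about which little is known, so that the
well estimated directions are preserved.

\subsection{Geometry of Covariance Matrices}

On $\Theta$, consider the strictly convex function
\[
\varphi(\theta')=\Tr\{\theta'\}-\log\det\theta',\qquad
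\nabla\varphi(\theta')=\I-\theta'^{-1},\qquad
\nabla^2\varphi(\theta')[\eta]=\theta'^{-1}\eta\,\theta'^{-1}.
\]
Its Hessian is the affine invariant Riemannian metric used in
Ref.~\cite{source}; see Ref.~\cite{nesterov} for this connection. On
$\Theta_\lambda$ the Hessian has norm at most $\lambda^2$. Moreover,
\begin{equation}\label{eq:mono}
\langle\nabla\varphi(\theta_1)-\nabla\varphi(\theta_2),\theta_1-\theta_2\rangle
=\Tr\{\theta_1^{-1}\theta_2\}+\Tr\{\theta_2^{-1}\theta_1\}-2(n+p),
\end{equation}
which is positive unless $\theta_1=\theta_2$.

\subsection{Cost function and its minimizer}

The CM estimate is defined by
\begin{equation}\label{eq:cost}
\thhat_k=\arg\min_{\theta'\in\Theta}J_k(\theta'),\qquad
J_k(\theta')=\tfrac12|\theta'-\thls_k|_k^2+\varphi(\theta').
\end{equation}
The cost is strictly convex and its sublevel sets are compact subsets of
$\Theta$. The minimizer therefore exists and is the only solution in $\Theta$ of
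\begin{equation}\label{eq:foc}
V_k(\thhat_k-\thls_k)+\nabla\varphi(\thhat_k)=0 .
\end{equation}
This is a smooth convex problem in $d$ variables. The analysis concerns its
exact minimizer.

\begin{lem}\label{lm:test}
For any $\theta'\in\Theta$, let
$\zeta=|\thls_k-\theta'|_k+|\nabla\varphi(\theta')|$. Then
\[
|\thhat_k-\theta'|_k\le\zeta,\qquad
\kappa(\thhat_k)\le\kappa(\theta')\,\big(2(n+p)+\zeta^2\big).
\]
\end{lem}
\begin{proof}
Put $\delta=\thhat_k-\theta'$. By Eq.~\eqref{eq:foc} and $|\delta|\le|\delta|_k$,
\[
|\delta|_k^2+\langle\nabla\varphi(\thhat_k)-\nabla\varphi(\theta'),\delta\rangle
=\langle\delta,V_k(\thls_k-\theta')-\nabla\varphi(\theta')\rangle
\le\zeta|\delta|_k .
\]
The second term on the left is nonnegative. Hence $|\delta|_k\le\zeta$, and that
term is at most $\zeta^2$. Now use Eq.~\eqref{eq:mono} together with
$\Tr\{\thhat_k^{-1}\theta'\}\ge\|\thhat_k^{-1}\|/\kappa(\theta')$ and
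$\Tr\{\theta'^{-1}\thhat_k\}\ge\|\thhat_k\|/\kappa(\theta')$.
\end{proof}

\begin{algorithm}
\caption{Barrier based Adaptive Kalman Filter}
\begin{algorithmic}[0]
\State \textbf{Input:} $\xhat_0$, $P_0$, the system matrices, $u_k$, $y_k$
\State \textbf{Output:} $\hat Q_k$, $\hat R_k$, $\hat P_k$, $\xhat_k$
\For{$k=0,1,2,\dots$}
\State Obtain $\thhat_k$ from $V_k$ and $b_k$ \Comment{Eqs.~\eqref{eq:ls}, \eqref{eq:cost}}
\State Advance the AKF with $\thhat_k$ and the reference filter with $\I$ \Comment{Eq.~\eqref{eq:kf}}
\State Obtain $V_{k+1}$ and $b_{k+1}$ \Comment{Eq.~\eqref{eq:rec}}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability Analysis}\label{sec:stab}

In Sections~\ref{sub:cov} and~\ref{sub:rate} the system matrices are arbitrary.
There, $C$ denotes a constant that may change from line to line and depends only
on $n$, $p$, $q$ and an upper bound on $\kappa$.

\subsection{Convergence of the noise covariance estimates}\label{sub:cov}

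Two published results are used. The first is Gaussian
hypercontractivity~\cite[Chapter 5]{janson}: a polynomial $X$ of degree at most
two in jointly Gaussian variables satisfies $\Lq{X}\le C\Lq[2]{X}$. The second
is the maximal inequality of M\'oricz~\cite[Theorem 1]{moricz}, in the following
special case. Let $q>2$, let $t_k$ be nonincreasing, and let real random
variables $U_k$ satisfy $\Lq{U_k-U_j}\le(t_j-t_k)^\half$ for all $j<k$. Then
$\Lq{\max_{j\le i\le k}|U_i-U_j|}\le C(t_j-t_k)^\half$.

Let $m_k=D_k^*[Z_kZ_k^T-\Sigma_k(\theta)]$. Since
$b_k=m_k+(V_k-\Id)(\theta-\I)$, the least squares error $\thls_k-\theta$ is the
case $\mu=0$ of
\[
a_k^\mu=(V_k+\mu\Id)^{-1}\big(m_k-(\theta-\I)\big),\qquad\mu\ge0 .
\]

\begin{lem}\label{lm:ls}
For all $k$ and $\mu\ge0$,
\[
\Lq{|a_k^0|_k}\le C,\qquad
\Lq{V_{k+1}^{-1}(m_{k+1}-m_k)}\le C\sigma_k,\qquad
\Lq{\sup\nolimits_j|a_j^\mu|}\le C(1+\mu)^{-\half},
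\]
and $a_k^\mu$ converges with probability one as $k\to\infty$.
\end{lem}
\begin{proof}
For a symmetric matrix $B$ of size $kp$, let
$X(B)=\langle B,Z_kZ_k^T-\Sigma_k(\theta)\rangle$. Padding $B$ with zeros does
not change $X(B)$, and matrices of different sizes are subtracted after such
padding. The variance of $X(B)$ is
$2|\Sigma_k(\theta)^\half B\Sigma_k(\theta)^\half|^2\le2\kappa^2|B|^2$, so
\begin{equation}\label{eq:chaos}
\Lq{X(B)}\le C|B|,\qquad\text{while}\qquad\langle\eta,m_k\rangle=X(D_k[\eta]).
\end{equation}
Let $u$ be one of the basis elements $E_i$. The first bound follows from
$|D_k[V_k^{-\half}u]|\le1$. The second follows by taking $\eta=V_{k+1}^{-1}u$,
for which
$|D_{k+1}[\eta]-D_k[\eta]|^2=\langle\eta,W_k\eta\rangle\le\sigma_k^2$.

Now put $\eta_k=(V_k+\mu\Id)^{-1}u$ and $t_k=\langle u,\eta_k\rangle$. The
sequence $t_k$ is positive and nonincreasing, with $t_0=(1+\mu)^{-1}$. For
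$j<k$ we have
$\langle D_k[\eta_k],D_j[\eta_j]\rangle=\langle D_j[\eta_k],D_j[\eta_j]\rangle$,
and therefore
\[
|D_k[\eta_k]-D_j[\eta_j]|^2+(1+\mu)|\eta_k-\eta_j|^2
=t_k-2\langle\eta_k,(V_j+\mu\Id)\eta_j\rangle+t_j=t_j-t_k .
\]
By Eq.~\eqref{eq:chaos}, $U_k=\langle\eta_k,m_k\rangle$ satisfies
$\Lq{U_k-U_j}\le C(t_j-t_k)^\half$. It suffices to treat $q>2$, for which the
maximal inequality yields
$\Lq{\sup_{k\ge j}|U_k-U_j|}\le C(t_j-\lim_kt_k)^\half$. Thus $U_k$ is a Cauchy
sequence with probability one. The case $j=0$, in which $U_0=0$, bounds its
supremum. The remaining part $(V_k+\mu\Id)^{-1}(\theta-\I)$ of $a_k^\mu$
converges because $V_k$ is monotone, and its norm is at most $C/(1+\mu)$.
\end{proof}

The next proposition shows that the estimates stay in a random compact subset of
$\Theta$ for all time, and that their increments are square summable.

\begin{prop}\label{prop:est}
Let $\kappa_*=\sup_k\kappa(\thhat_k)$. For all $k$,
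\[
\Lq{|\thhat_k-\theta|_k}\le C,\qquad\Lq{\kappa_*}\le C,\qquad
\Lq{\thhat_{k+1}-\thhat_k}\le C\sigma_k .
\]
\end{prop}
\begin{proof}
The first bound follows from Lemma~\ref{lm:ls} and Lemma~\ref{lm:test} with
$\theta'=\theta$.

The second needs a different test point, since $|\thls_k-\theta|_k$ need not be
bounded in $k$. Let $\mu_*$ be the smallest $\mu\in\{1,4,4^2,\dots\}$ with
$\sup_k|a_k^\mu|\le1/(2\kappa)$. By Lemma~\ref{lm:ls} and Markov's inequality,
$\Pr\{\mu_*>4^j\}\le C2^{-jq}$ for every $q$. So $\mu_*$ has moments of all
orders. The point $\theta'=\theta+a_k^{\mu_*}$ lies in $\Theta_{2\kappa}$, and
\[
\thls_k-\theta'=a_k^0-a_k^{\mu_*}=\mu_*(V_k+\mu_*\Id)^{-1}a_k^0 .
\]
Since $\mu^2v/(v+\mu)^2\le\mu/4$ for $v>0$, it follows that
$|\thls_k-\theta'|_k^2\le\mu_*|a_k^0|^2/4$. Lemma~\ref{lm:test} now gives
$\kappa_*\le C(1+\mu_*\sup_k|a_k^0|^2)$, and H\"older's inequality proves the
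second bound.

For the third, Eq.~\eqref{eq:foc} reads
$V_k(\thhat_k-\theta)+\nabla\varphi(\thhat_k)=m_k-(\theta-\I)$. Subtracting
consecutive equations gives
\[
(V_{k+1}+B_k)(\thhat_{k+1}-\thhat_k)=m_{k+1}-m_k-W_k(\thhat_k-\theta),
\]
where $B_k$ is the average of $\nabla^2\varphi$ over the segment from $\thhat_k$
to $\thhat_{k+1}$. As $0\preceq B_k\preceq\kappa_*^2\Id$, the operator
$(V_{k+1}+B_k)^{-1}V_{k+1}=\Id-(V_{k+1}+B_k)^{-1}B_k$ has norm at most
$1+\kappa_*^2$. Also $\|V_{k+1}^{-1}W_k\|\le\sqrt{2p}\,\sigma_k$. Hence
\[
|\thhat_{k+1}-\thhat_k|\le(1+\kappa_*^2)
\Big(|V_{k+1}^{-1}(m_{k+1}-m_k)|+\sqrt{2p}\,\sigma_k|\thhat_k-\theta|\Big),
\]
and H\"older's inequality completes the proof.
\end{proof}

The following lemma says that parameters differing by an element of $\U$ cannot
be told apart with certainty. Given deterministic matrix valued functions $f_k$
on $\Theta$, call $(f_k)$ \emph{learnable} if there are estimates
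$\check f_k(Z_k)$ such that $\check f_k-f_k(\theta)\to0$ in probability for
every true value $\theta\in\Theta$.

\begin{lem}\label{lm:tv}
(a) If $\theta_1\in\Theta_\lambda$ and $|\eta|_k\le1/(12\lambda)$, then
$\theta_1+\eta\in\Theta_{2\lambda}$, and the laws of $Z_k$ under $\theta_1$ and
$\theta_1+\eta$ are within total variation distance $1/24$.

(b) If $(f_k)$ is learnable, then $f_k(\theta_1)-f_k(\theta_2)\to0$ for all
$\theta_1,\theta_2\in\Theta$ with $\theta_1-\theta_2\in\U$.
\end{lem}
\begin{proof}
(a) The first claim follows from $\|\eta\|\le|\eta|_k$. The eigenvalues
$\beta_i$ of $\Sigma_k(\theta_1)^{-\half}D_k[\eta]\Sigma_k(\theta_1)^{-\half}$
satisfy $\sum_i\beta_i^2\le1/144$. The Kullback--Leibler divergence is
$\frac12\sum_i(\beta_i-\log(1+\beta_i))\le\frac12\sum_i\beta_i^2$, and Pinsker's
inequality gives the second claim.

(b) The segment from $\theta_1$ to $\theta_2$ lies in some $\Theta_\lambda$.
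After subdividing it, we may assume that
$\sup_k|\theta_1-\theta_2|_k\le1/(12\lambda)$. For $\epsilon>0$, the events
$\{|\check f_k-f_k(\theta_1)|\le\epsilon\}$ and
$\{|\check f_k-f_k(\theta_2)|\le\epsilon\}$ have probabilities at least $1-o(1)$
and $23/24-o(1)$ under $\theta_1$. They intersect for large $k$, and then
$|f_k(\theta_1)-f_k(\theta_2)|\le2\epsilon$.
\end{proof}

\begin{thm}\label{thm:cov}
For arbitrary system matrices, $\thhat_k$ converges with probability one to a
limit $\thhat_\infty\in\Theta$ with $\thhat_\infty-\theta\in\U$. If $\U=\{0\}$,
then $\hat Q_k\to Q$ and $\hat R_k\to R$ with probability one. If $\U\ne\{0\}$,
then no estimator converges in probability to $\theta$ for every
$\theta\in\Theta$.
\end{thm}
\begin{proof}
With probability one, $\thls_k$ has a limit $\thls_\infty$ and $\thhat_k$ stays
in the compact set $\Theta_{\kappa_*}$. Let
$\Upsilon=\lim_kV_k^{-1}\succeq0$. By Eq.~\eqref{eq:foc}, every limit point
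$\theta_1$ of $\thhat_k$ solves
$\theta_1+\Upsilon\nabla\varphi(\theta_1)=\thls_\infty$. If $\theta_2$ is another
solution and $g=\nabla\varphi(\theta_1)-\nabla\varphi(\theta_2)$, then
$\langle g,\theta_1-\theta_2\rangle=-\langle g,\Upsilon g\rangle\le0$. By
Eq.~\eqref{eq:mono}, $\theta_1=\theta_2$. Hence $\thhat_k$ converges.

Fatou's lemma and Proposition~\ref{prop:est} give
$E|\thhat_\infty-\theta|_j^2\le\liminf_kE|\thhat_k-\theta|_k^2\le C$ for every
$j$. By monotone convergence, $\sup_j|\thhat_\infty-\theta|_j<\infty$ with
probability one. The last statement is Lemma~\ref{lm:tv}(b) with
$f_k(\theta)=\theta$.
\end{proof}

\subsection{Optimal excess error at each time step}\label{sub:rate}

For a deterministic matrix $L$ with $n$ columns, define
\begin{equation}\label{eq:r}
\Xi_k^\theta[\eta]=c_\eta\big(x_k-\xhat_k(\theta),Z_k\big),\qquad
r_k(\theta,L)=\max_{\eta\ne0}\frac{|L\,\Xi_k^\theta[\eta]|^2}{|\eta|_k^2},
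\end{equation}
and let $r_k(\theta)=r_k(\theta,\I)$. By the next lemma, $r_k$ compares the
effect of a direction $\eta$ on the filter with the information available about
that direction.

\begin{lem}\label{lm:id}
For $\theta'\in\Theta$, there is a deterministic matrix $\Gamma_k(\theta')$ with
$\xhat_k(\theta')=\bar x_k+\Gamma_k(\theta')Z_k$, and
\begin{equation}\label{eq:id}
\Gamma_k(\theta')-\Gamma_k(\theta)=\Xi_k^\theta[\theta'-\theta]\,\Sigma_k(\theta')^{-1}.
\end{equation}
Moreover, $|\Xi_k^\theta[\eta]|^2\le\kappa\,\Tr\{P_k^o\}\,|\eta|^2$.
\end{lem}
\begin{proof}
The estimate $\xhat_k(\theta')$ is the conditional mean under $\theta'$, so
$\Gamma_k(\theta')=\Cov_{\theta'}(\bar e_k,Z_k)\Sigma_k(\theta')^{-1}$. With
$e=x_k-\xhat_k(\theta)=\bar e_k-\Gamma_k(\theta)Z_k$, this gives
\[
(\Gamma_k(\theta')-\Gamma_k(\theta))\Sigma_k(\theta')=\Cov_{\theta'}(e,Z_k)
=\Cov_\theta(e,Z_k)+c_{\theta'-\theta}(e,Z_k).
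\]
The term $\Cov_\theta(e,Z_k)$ vanishes, which proves Eq.~\eqref{eq:id}. Next
write $e=M\xi$. Then $|M|^2\le\kappa\Tr\{P_k^o\}$ and
$\Xi_k^\theta[\eta]=M\Lambda[\eta]\Omega_k^T$, which gives the last claim.
\end{proof}

The estimate $\thhat_k$ depends on the data to which the filter is applied. The
following lemma controls this dependence without any mixing condition.

\begin{lem}\label{lm:sup}
For every deterministic matrix $B$ with $kp$ columns,
$\Lq{B\,\Sigma_k(\thhat_k)^{-1}Z_k}\le C|B|$.
\end{lem}
\begin{proof}
Fix $\lambda\ge1$. Cover $\Theta_\lambda$ by at most $C\lambda^{2d}$ balls of
radius $h=1/(2d\lambda)$ with centers in $\Theta_\lambda$. In a ball with center
$\theta_c$, write $\theta'=\theta_c+\sum_it_iE_i$ with $|t_i|\le h$, and put
$\Sigma_c=\Sigma_k(\theta_c)$. By Lemma~\ref{lm:info}(a), the series
\[
\Sigma_k(\theta')^{-1}=\sum_{m\ge0}(-1)^m\sum_{i_1,\dots,i_m}t_{i_1}\cdots t_{i_m}\,
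\Sigma_c^{-1}D_k[E_{i_1}]\cdots\Sigma_c^{-1}D_k[E_{i_m}]\,\Sigma_c^{-1}
\]
converges absolutely. Each matrix product $M$ of order $m$ in it is
deterministic and has $\|M\|\le\lambda^{m+1}$, so that
$\Lq[2q]{BMZ_k}\le C\lambda^{m+1}|B|$. The supremum of
$|B\Sigma_k(\theta')^{-1}Z_k|$ over the ball thus has $L^{2q}$ norm at most
$C\lambda|B|\sum_m(dh\lambda)^m=2C\lambda|B|$. Its supremum over
$\Theta_\lambda$ has $L^{2q}$ norm at most $C\lambda^{2d+1}|B|$. Splitting
according to $2^{j-1}\le\kappa_*<2^j$ and using H\"older's inequality,
\[
\Lq{B\,\Sigma_k(\thhat_k)^{-1}Z_k}\le
C|B|\sum_{j\ge1}2^{j(2d+1)}\Pr\{\kappa_*\ge2^{j-1}\}^{1/(2q)} .
\]
The sum is at most $C$ because Proposition~\ref{prop:est} bounds every moment of
$\kappa_*$.
\end{proof}

\begin{thm}\label{thm:rate}
For arbitrary system matrices and all $\theta\in\Theta$, $k\ge1$ and $L$,
\begin{equation}\label{eq:upper}
\Lq{L(\xrf_k-\xopt_k)}\le C\,r_k(\theta,L)^\half .
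\end{equation}
Let $\mathcal B_k=\{\theta':|\theta'-\theta|_k\le1/(12\kappa)\}$. With the
infimum taken over all measurable functions $\check x$ of $y_0,\dots,y_{k-1}$,
\[
\frac{r_k(\theta,L)}{4608\,\kappa^5}
\le\inf_{\check x}\sup_{\theta'\in\mathcal B_k}E_{\theta'}|L(\check x-\xhat_k(\theta'))|^2
\le\sup_{\theta'\in\mathcal B_k}E_{\theta'}|L(\xrf_k-\xhat_k(\theta'))|^2
\le C\,r_k(\theta,L).
\]
The constants do not depend on $k$, $L$, $P_0$ or the system matrices.
\end{thm}
\begin{proof}
Write $r=r_k(\theta,L)$. Expand $\thhat_k-\theta$ in a deterministic basis
$\eta_1,\dots,\eta_d$ that is orthonormal for $|\cdot|_k$. By Eq.~\eqref{eq:id},
\[
|L(\xrf_k-\xopt_k)|\le|\thhat_k-\theta|_k\sum_{i=1}^d
\big|L\,\Xi_k^\theta[\eta_i]\,\Sigma_k(\thhat_k)^{-1}Z_k\big| .
\]
Since $|L\Xi_k^\theta[\eta_i]|\le r^\half$, Eq.~\eqref{eq:upper} follows from
Proposition~\ref{prop:est}, Lemma~\ref{lm:sup} and H\"older's inequality.

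Every $\theta'\in\mathcal B_k$ lies in $\Theta_{2\kappa}$, and
Eq.~\eqref{eq:id} gives
\[
\Xi_k^{\theta'}[\eta]=\Xi_k^\theta[\eta]
-\Xi_k^\theta[\theta'-\theta]\,\Sigma_k(\theta')^{-1}D_k[\eta].
\]
Hence $|L\Xi_k^{\theta'}[\eta]|\le\frac76r^\half|\eta|_k$ and
$r_k(\theta',L)\le2r$. Applying Eq.~\eqref{eq:upper} at $\theta'$ proves the
rightmost inequality. The middle inequality is immediate.

For the lower bound, take a maximizer $\eta$ in Eq.~\eqref{eq:r} with
$|\eta|_k=1/(12\kappa)$, and put $\theta'=\theta+\eta$. Under $\theta$, the
vector $\delta=L(\xhat_k(\theta')-\xhat_k(\theta))$ is centered Gaussian. By
Eq.~\eqref{eq:id} and Lemma~\ref{lm:info}(a),
\begin{equation}\label{eq:delta}
E_\theta|\delta|^2\ge\frac{|L\,\Xi_k^\theta[\eta]|^2}{4\kappa^3},\qquad
E_\theta|\delta|^4\le3\big(E_\theta|\delta|^2\big)^2 .
\end{equation}
Let $f$ and $f'$ be the densities of $Z_k$ under $\theta$ and $\theta'$. By the
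Cauchy--Schwarz inequality and Lemma~\ref{lm:tv}(a),
\[
\int|\delta|^2(f-f')_+\le\big(E_\theta|\delta|^4/24\big)^\half
\le\tfrac12E_\theta|\delta|^2 .
\]
For any $\check x$, the risks at $\theta$ and $\theta'$ therefore add up to at
least $\frac12\int|\delta|^2\min(f,f')\ge\frac14E_\theta|\delta|^2$. The larger
of the two is at least
$\frac18E_\theta|\delta|^2\ge r/(8\cdot4\cdot144\,\kappa^5)$.
\end{proof}

\subsection{Convergence of the state error covariance matrix}

From here on, $C$ may also depend on $P_0$ and on the constants in whichever of
Assumption~\ref{as:bdd}, Assumption~\ref{as:obs} and Eq.~\eqref{eq:pe} is in use.

\begin{prop}\label{prop:stab}
Let Assumption~\ref{as:bdd} hold and let $\bar p=\sup_k\|\bar P_k\|$. For every
sequence $\vartheta$ in $\Theta_\lambda$ and all $k\ge j$,
\[
\lambda^{-1}\bar P_k\preceq P_k\preceq\lambda\bar P_k,\qquad
\|K_k\|\le C\lambda^2,\qquad
\|\Phi_{k,j}\|\le C\lambda\exp\Big(-\frac{k-j}{2\bar p\lambda^2}\Big).
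\]
Taking $\lambda=\kappa_*$, the AKF is exponentially stable with probability one.
\end{prop}
\begin{proof}
In the positive semidefinite order, $P_{k+1}$ is the minimum over $K$ of
$(F_k-KH_k)P_k(F_k-KH_k)^T+KR_kK^T+Q_k$. It is thus monotone and homogeneous in
$(P_k,Q_k,R_k)$, and the first claim follows by induction. The second follows
from $S_k\succeq\lambda^{-1}\I$. Since
$Q_k\succeq\lambda^{-1}\I\succeq P_{k+1}/(\bar p\lambda^2)$,
\[
A_kP_kA_k^T\preceq P_{k+1}-Q_k\preceq\big(1-1/(\bar p\lambda^2)\big)P_{k+1}.
\]
Iterate this inequality, and use $\bar P_0\succ0$ and $\bar P_j\succeq\I$ for
$j\ge1$.
\end{proof}

\begin{prop}\label{prop:compare}
Let Assumption~\ref{as:bdd} hold and put
$\varepsilon_k=\sum_{l<k}(k-l)^{-3}\sigma_l$. Then
$\sum_k\varepsilon_k^2\le C$ and
\begin{equation}\label{eq:akfrate}
\Lq{\xhat_k-\xopt_k}\le C\big(r_k(\theta)^\half+\varepsilon_k\big).
\end{equation}
Furthermore, $\hat P_k-P_k(\thhat_\infty)\to0$ with probability one.
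\end{prop}
\begin{proof}
The bound on $\sum_k\varepsilon_k^2$ follows from Young's convolution inequality
and Lemma~\ref{lm:info}(c). Consider two sequences $\vartheta,\vartheta'$ in
$\Theta_\lambda$, and mark the quantities of the second with a prime. The
relations $P_{k+1}=A_kP_kF_k^T+Q_k$ and $A_kP_kH_k^T=K_kR_k$ give the standard
identities
\begin{align}
P_{k+1}-P'_{k+1}&=A_k(P_k-P'_k)A_k'^T+K_k(R_k-R'_k)K_k'^T+Q_k-Q'_k,\label{eq:dP}\\
(K_k-K'_k)S'_k&=A_k(P_k-P'_k)H_k^T-K_k(R_k-R'_k).\label{eq:dK}
\end{align}
Subtracting the state equations gives
\begin{equation}\label{eq:dx}
\xhat_{k+1}(\vartheta)-\xhat_{k+1}(\vartheta')
=A_k\big(\xhat_k(\vartheta)-\xhat_k(\vartheta')\big)
+(K_k-K'_k)\big(y_k-H_k\xhat_k(\vartheta')\big).
\end{equation}
Since $\lambda$ will be random, the exponential decay is replaced by the fixed
kernel $\omega_m=(1+m)^{-4}$. Proposition~\ref{prop:stab} gives
$\|\Phi_{k,j}\|\le C\lambda^9\omega_{k-j}$, and
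$\sum_{j=i}^k\omega_{k-j}\omega_{j-i}\le C\omega_{k-i}$. Let $\gamma$ denote a
sufficiently large absolute constant, which may increase from line to line.
Equations~\eqref{eq:dP} and~\eqref{eq:dK} yield
\begin{equation}\label{eq:lip}
\|P_j-P'_j\|+\|K_j-K'_j\|\le C\lambda^\gamma\sum_{i\le j}\omega_{j-i}|\theta_i-\theta'_i| .
\end{equation}
Equation~\eqref{eq:dx}, applied to $\vartheta'$ and the reference filter, shows
that $|y_j-H_j\xhat_j(\vartheta')|\le C\lambda^\gamma\nu_j$, where
$\nu_j=\sum_{i\le j}\omega_{j-i}|z_i|$. A second application gives
\begin{equation}\label{eq:path}
|\xhat_k(\vartheta)-\xhat_k(\vartheta')|\le
C\lambda^\gamma\sum_{j<k}\omega_{k-j}\,\nu_j\sum_{i\le j}\omega_{j-i}|\theta_i-\theta'_i| .
\end{equation}
These bounds hold for every data record and every pair of sequences. We may thus
take $\theta_i=\thhat_i$, $\theta'_i=\thhat_k$ and $\lambda=\kappa_*$.
Proposition~\ref{prop:est} gives $\Lq[3q]{\kappa_*^\gamma}\le C$ and
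$\Lq[3q]{\thhat_i-\thhat_k}\le C\sum_{l=i}^{k-1}\sigma_l$, while
$\Lq[3q]{\nu_j}\le C$ by Lemma~\ref{lm:info}(a). The inequalities of Minkowski
and H\"older turn Eq.~\eqref{eq:path} into
\[
\Lq{\xhat_k-\xrf_k}\le C\sum_{i<k}\omega_{k-i}\sum_{l=i}^{k-1}\sigma_l\le C\varepsilon_k .
\]
Together with Eq.~\eqref{eq:upper}, this proves Eq.~\eqref{eq:akfrate}. The last
claim follows from Theorem~\ref{thm:cov} and Eq.~\eqref{eq:lip} with
$\theta_i=\thhat_i$ and $\theta'_i=\thhat_\infty$.
\end{proof}

The next theorem determines exactly when the true and the reported error
covariances can converge to the optimal one.

\begin{thm}\label{thm:iff}
Let Assumption~\ref{as:bdd} hold.
\begin{enumerate}
\item[(a)] The following are equivalent.
\begin{enumerate}
\item[(i)] Some estimates $\check x_k(Z_k)$ satisfy $\check x_k-\xopt_k\to0$ in
probability for every $\theta\in\Theta$.
\item[(ii)] $|\Xi_k^\theta[\eta]|\to0$ for every $\theta\in\Theta$ and
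$\eta\in\U$.
\item[(iii)] $r_k(\theta)\to0$ for every $\theta\in\Theta$.
\item[(iv)] The AKF satisfies $\Ptrue_k-P_k^o\to0$ for every $\theta\in\Theta$.
\end{enumerate}
\item[(b)] The following are equivalent, and they hold if $\U=\{0\}$.
\begin{enumerate}
\item[(i)] The optimal covariance $P_k(\theta)$ is learnable.
\item[(ii)] $P_k(\theta_1)-P_k(\theta_2)\to0$ whenever
$\theta_1,\theta_2\in\Theta$ and $\theta_1-\theta_2\in\U$.
\item[(iii)] The AKF satisfies $\hat P_k-P_k^o\to0$ with probability one for
every $\theta\in\Theta$.
\end{enumerate}
\item[(c)] If the excitation condition~\eqref{eq:pe} holds, then
$\Tr\{\Ptrue_k-P_k^o\}\le C/k$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Assume (i). Scale $\eta\in\U$ so that $\sup_k|\eta|_k\le1/(12\kappa)$, and
let $\delta_k=\xhat_k(\theta+\eta)-\xhat_k(\theta)$. Applying (i) at $\theta$
and at $\theta+\eta$, Lemma~\ref{lm:tv}(a) gives
$\limsup_k\Pr_\theta\{|\delta_k|>\epsilon\}\le1/24$ for every $\epsilon>0$. The
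Paley--Zygmund inequality and the fourth moment bound in Eq.~\eqref{eq:delta}
give $\Pr_\theta\{|\delta_k|^2\ge\frac12E_\theta|\delta_k|^2\}\ge1/12$. Hence
$E_\theta|\delta_k|^2\to0$. The first bound in Eq.~\eqref{eq:delta} applies to
this $\eta$ as well, and it proves (ii).

Assume (ii) and suppose that (iii) fails. Along a subsequence there are $\eta_k$
with $|\eta_k|_k=1$ and $|\Xi_k^\theta[\eta_k]|\ge\epsilon>0$. Since
$|\eta_k|\le1$, we may assume that $\eta_k\to\eta$. Then $|\eta|_j\le1$ for
every $j$, so $\eta\in\U$. By Lemma~\ref{lm:id} and
Proposition~\ref{prop:stab},
$|\Xi_k^\theta[\eta_k]|\le|\Xi_k^\theta[\eta]|+C|\eta_k-\eta|\to0$, a
contradiction. Equations~\eqref{eq:excess} and~\eqref{eq:akfrate} show that
(iii) implies (iv), and Eq.~\eqref{eq:excess} shows that (iv) implies (i).

(b) Lemma~\ref{lm:tv}(b) shows that (i) implies (ii). Since
$\thhat_\infty-\theta\in\U$, Proposition~\ref{prop:compare} shows that (ii)
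implies (iii). Finally, (iii) implies (i) by definition.

(c) Under Eq.~\eqref{eq:pe}, Lemma~\ref{lm:id} gives $r_k(\theta)\le C/k$. Also
$\sigma_l\le C/(1+l)$, so that $\varepsilon_k\le C/k$. Apply
Eq.~\eqref{eq:akfrate}.
\end{proof}

Under uniform observability, a direction that affects the optimal predictor at
time $k$ must also contribute information at about time $k$. This leads to the
main result, which has no excitation or identifiability hypothesis.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:obs} hold. For every
$\theta\in\Theta$, with probability one the AKF is exponentially stable and
\[
\xhat_k-\xopt_k\to0,\qquad\hat K_k-K_k^o\to0 .
\]
Its true state error covariance satisfies $\Ptrue_k-P_k^o\to0$. More precisely,
for all $T\ge1$,
\[
\sum_{k=0}^\infty\big(\Tr\{\Ptrue_k-P_k^o\}\big)^2\le C,\qquad
\sum_{k<T}\Tr\{\Ptrue_k-P_k^o\}\le C(1+\log\det V_T)\le C\big(1+d\log(1+2pT)\big).
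\]
\end{thm}
\begin{proof}
Stability is Proposition~\ref{prop:stab}. The main step is to show that, for
some $\rho\in(0,1)$,
\begin{equation}\label{eq:local}
r_k(\theta)\le C\sum_{i=0}^{k+s}\rho^{|k-i|}\ell_i .
\end{equation}
Fix $\eta$ and put $h_i=\langle\eta,W_i\eta\rangle$. By Lemma~\ref{lm:id},
\begin{equation}\label{eq:split}
\Xi_k^\theta[\eta]=c_\eta(\bar e_k,Z_k)-\Gamma_k(\theta)D_k[\eta].
\end{equation}

Consider the first term. For $i\ge k$, the vector $\bar S_i^\half z_i$ is the
sum of $H_i\bar\Phi_{i,k}\bar e_k$ and a combination of noises $v_j,w_j$ with
$j\ge k$. None of those noises enters $Z_k$, so
\[
H_i\bar\Phi_{i,k}\,c_\eta(\bar e_k,Z_k)=\bar S_i^\half c_\eta(z_i,Z_k).
\]
The matrix $c_\eta(z_i,Z_k)$ is part of the last block row of $D_{i+1}[\eta]$.
By Lemma~\ref{lm:info}(b), the squared norm of the left side is at most $Ch_i$.
Next, variation of constants gives
$\phi_{i,k}=\bar\Phi_{i,k}+\sum_{j=k}^{i-1}\phi_{i,j+1}\bar K_jH_j\bar\Phi_{j,k}$.
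Hence, for every vector $x$,
\[
\alpha|x|^2\le\sum_{i=k}^{k+s}|H_i\phi_{i,k}x|^2\le C\sum_{i=k}^{k+s}|H_i\bar\Phi_{i,k}x|^2 .
\]
Applying this to each column shows that
$|c_\eta(\bar e_k,Z_k)|^2\le C\sum_{i=k}^{k+s}h_i$.

Consider the second term of Eq.~\eqref{eq:split}. By Eq.~\eqref{eq:dx}, block
$j$ of $\Gamma_k(\theta)$ is $\Phi^o_{k,j+1}(K_j^o-\bar K_j)\bar S_j^\half$. By
Proposition~\ref{prop:stab}, its norm is at most $C\rho^{k-j}$ with
$\rho=\exp(-1/(2\bar p\kappa^2))$. By symmetry and Lemma~\ref{lm:info}(b), block
row $j$ of $D_k[\eta]$ has squared norm at most $\sum_{i=j}^{k-1}h_i$. The
Cauchy--Schwarz inequality gives
\[
|\Gamma_k(\theta)D_k[\eta]|^2\le C\sum_{j<k}\rho^{k-j}\sum_{i=j}^{k-1}h_i
\le C\sum_{i<k}\rho^{k-i}h_i .
\]
For $i\le k+s$, Lemma~\ref{lm:info}(b) gives
$V_{i+1}\preceq(1+2p(s+1))V_k$, and so
$h_i\le\ell_i|\eta|_{i+1}^2\le C\ell_i|\eta|_k^2$. This proves
Eq.~\eqref{eq:local}.

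Young's inequality, Lemma~\ref{lm:info}(c) and $\ell_i\le d$ now yield
\[
\sum_kr_k(\theta)^2\le C,\qquad
\sum_{k<T}r_k(\theta)\le C\sum_{i<T+s}\ell_i\le C(1+\log\det V_T).
\]
The bounds on $\Ptrue_k-P_k^o$ follow from Eq.~\eqref{eq:excess} and
Eq.~\eqref{eq:akfrate} with $q=2$. With $q=4$, Eq.~\eqref{eq:akfrate} gives
\[
\sum_kE|\xhat_k-\xopt_k|^4\le C\sum_k\big(r_k(\theta)^2+\varepsilon_k^4\big)<\infty,
\]
and therefore $\xhat_k-\xopt_k\to0$ with probability one.

Finally, apply Eq.~\eqref{eq:dx} to the AKF and the optimal filter. The
innovation $y_k-H_k\xopt_k$ is centered and independent of $Z_k$, with
covariance $S_k^o\succeq\kappa^{-1}\I$. All other quantities on the right side
are functions of $Z_k$. Hence
$|\hat K_k-K_k^o|^2\le\kappa E\big[|\xhat_{k+1}-\xopt_{k+1}|^2\,\big|\,Z_k\big]$.
Jensen's inequality gives $\sum_kE|\hat K_k-K_k^o|^4<\infty$, so
$\hat K_k-K_k^o\to0$ with probability one.
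\end{proof}

\begin{rem}
If persistent excitation is added to Assumption~\ref{as:obs}, as in
Ref.~\cite{source}, then Remark~\ref{rm:pe} and Theorems~\ref{thm:cov}
and~\ref{thm:iff} apply. They give $\hat Q_k\to Q$, $\hat R_k\to R$ and
$\hat P_k-P_k^o\to0$ with probability one, and an excess error of $O(1/k)$.
\end{rem}

\section{Examples}\label{sec:ex}

\textit{A convergent filter with unidentifiable noise.} Take the constant
velocity model $F=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$,
$H=[1,\,0]$. Let $X=\diag(0,1)$, $\eta_Q=X-FXF^T$ and $\eta_R=0$. Then
$c_\eta(x_j,x_j)=X-F^jX(F^j)^T$. Since $XH^T=0$, it follows that
$c_\eta(y_i,y_j)=-HF^iX(F^j)^TH^T$. This is the effect of changing $P_0$ by
$-X$, so
\[
D_k[\eta]=-\Omega_k\,\diag(P_0^{-\half}XP_0^{-\half},0,0,\dots)\,\Omega_k^T
\]
and $\eta\in\U$. Thus persistent excitation fails and $Q$ cannot be estimated
consistently. For small $t$, the sequence $P_k(\theta)+tX$ solves the Riccati
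recursion for $\theta+t\eta$ with the gains $K_k(\theta)$. By Eq.~\eqref{eq:dP}
and Proposition~\ref{prop:stab}, $P_k(\theta+t\eta)-P_k(\theta)\to tX$, so
$P_k^o$ is not learnable either. Nevertheless, Theorem~\ref{thm:main} applies.
The AKF becomes optimal, although no filter can consistently report the optimal
covariance.

\medskip\noindent\textit{Arbitrarily slow convergence.} Let $n=p=1$, $H_k=1$ and
$P_0=1$. Let $F_k=1$ at times $k_1<k_2<\cdots$, with $k_1\ge1$ and
$k_{j+1}\ge k_j+2$, and let $F_k=0$ otherwise. Assumption~\ref{as:obs} holds
with $s=0$. For $k=k_j$,
\[
z_k=(w_{k-1}+v_k)/\sqrt2,\qquad\bar e_{k+1}=(w_{k-1}-v_k)/2+w_k,
\]
so $|\Xi_{k+1}^{\I}[\eta]|^2=(\eta_Q-\eta_R)^2/8$. The matrix $D_k[\eta]$ is
block diagonal. Each pair $(k_j,k_j+1)$ contributes the same $2\times2$ block,
with first diagonal entry $(\eta_Q+\eta_R)/2$ and with off-diagonal entry a
nonzero multiple of $\eta_Q-\eta_R$. Every other positive time contributes the
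entry $(\eta_Q+\eta_R)/2$. Up to absolute constants,
\[
|\eta|_{k_j+1}^2\asymp j|\eta|^2+k_j(\eta_Q+\eta_R)^2,\qquad
r_{k_j+1}(\I)\asymp1/j .
\]
Hence $\U=\{0\}$, and $\hat Q_k$ and $\hat R_k$ are strongly consistent however
sparse the times $k_j$ are. By Theorem~\ref{thm:rate}, the local minimax excess
error at time $k_j+1$ is of order $1/j$. Since $k_j$ may grow arbitrarily fast,
Assumption~\ref{as:obs} alone guarantees no rate in $k$ for any filter.

\medskip\noindent\textit{Detectability is not enough.} Let $F=\frac12\I_2$,
$H=[1,\,0]$ and $P_0=\I_2$, so that Assumption~\ref{as:bdd} holds. For
$\eta_Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$\eta_R=0$ we have $D_k[\eta]=0$. At $\theta=\I$, the estimate of the second
state component $x_k^{(2)}$ is its mean, and $c_\eta(x_k^{(2)},y_{k-1})\ge1/2$
for $k\ge2$. Also $y_{k-1}-Ey_{k-1}=a^TZ_k$, where $|a|^2\le7/3$ is the variance
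of $y_{k-1}$ for $\theta=\I$. Therefore $|\Xi_k^{\I}[\eta]|^2\ge3/28$. By
Theorem~\ref{thm:iff}(a), no adaptive filter converges to the optimal one for
all $\theta$. Observability cannot be replaced by detectability in
Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

For bounded, uniformly observable LTV systems with Gaussian noises and unknown
SPD noise CMs, a recursive AKF converges to the optimal one-step Kalman predictor
with probability one and in mean square, without any excitation. For bounded
systems with a bounded Riccati solution, the unexcited subspace decides whether
convergence is possible, and the same filter converges in mean square whenever it
is. For arbitrary systems, $r_k$ is the local minimax excess error at time $k$
up to constant factors. These factors are not sharp, and the analysis assumes
that the convex problem~\eqref{eq:cost} is solved exactly. Sharp constants,
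singular $Q$, and system matrices that depend on past measurements are left for
future work.

\end{document}
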